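\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\len}{\mathrm{len}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{The Price of Universal Tracking\\ for Any Number of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close one algorithm for prediction with expert advice can come to being optimal against each time-varying competitor individually. The benchmark is the min-max regret of a learner that is told the whole route of the competitor, that is, the weight vectors it may visit and their order, but not its timing. This benchmark lies below every guarantee stated through path length, switches, pools of experts or restricted domains. For $M$ experts and $T$ rounds, with $\log M\le T^{1/4}$, we prove that the best possible ratio to the benchmark, allowing for static regret, is
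$$\Theta\Big((\log T)^{1/4}\sqrt{\min\{M,(\log T)^{3/2}\}+\log M}\Big).$$
Thus the ratio first grows like $\sqrt M$, then stays at $\log T$ until $M$ is superpolynomial in $T$, and finally grows like $\sqrt{\log M}$. It is attained by an explicit algorithm that needs no knowledge of the horizon or the competitor and has a randomized polynomial-time implementation. For online linear optimization on the $M$-dimensional Euclidean ball, the answer is the same formula without the term $\log M$.
\end{abstract}

\section{Introduction}\label{s:intro}
In prediction with expert advice \cite{cbl}, a learner spreads its weight over $M$ experts in each of $T$ rounds and then observes their losses. When the environment drifts, the learner is compared with a sequence $u=(u_1,\dots,u_T)$ of weight vectors, and its excess loss is called dynamic regret. No learner has small dynamic regret against all sequences. Every guarantee therefore contains a measure of how complicated the competitor is, such as its number of switches \cite{hw98}, its path length $P_T$ \cite{hw01,zink}, or the number of experts it uses \cite{bw}.

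Gokcesu and Kozat \cite{gk} give one algorithm whose regret for bounded losses is $O(\sqrt{(1+P_T)T\log M})$ for all $P_T$ at once. A Euclidean counterpart is in \cite{ader}. The aim in \cite{gk} is universality: the guarantee against each competitor should match a lower bound for that competitor. Their lower bound, however, belongs to the class of all competitors with a given path length, and a particular member may be much easier. If the weight on one of two experts alternates between $\frac12\pm T^{-1/2}$, the path length bound has order $T^{3/4}$, while uniform weights have regret $O(\sqrt T)$. The domain universality corollary of \cite{gk} repairs this example. It does not tell us whether other examples call for further measures.

We remove the choice of a measure from the question. Let $V_T(u)$ be the min-max regret of a learner that knows the list $u_1,\dots,u_T$ and must compete with every way of moving forward through it. We determine the smallest factor within which a single algorithm can match $V_T(u)$ for all $u$.

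The closest earlier works are the Haar wavelet algorithms of Zhang, Cutkosky and Paschalidis \cite{zcp} and of Jacobsen and Orabona \cite{jo}, which already improve on path length for oscillating competitors. They do not consider $V_T(u)$. Combined with our Lemma \ref{l:level}, their bounds give a polylogarithmic factor in Euclidean geometry, but identify neither its exponent nor the role of the dimension. Other refinements adapt to all segmentations \cite{reset} or to higher order differences \cite{wzz}. General criteria for a regret bound to be achievable are in \cite{frs}, and instance optimality with respect to the losses is studied in \cite{smart}.

Our proofs draw on planar matching theory. The exponent $1/4$ comes from the $\log^{3/4}$ discrepancy of monotone staircases, due to Shor \cite{shor} and Leighton and Shor \cite{ls}; see also \cite{tal}. Perturbing a curve slightly at every scale while controlling its slope is an idea from that literature. Two new difficulties arise here. The lower bound must hold for every route. Moreover, an adversary with many experts can aim each loss vector at a part of the route in response to the past, and the dependence on $M$ reflects how much this helps.

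\subsection{Contributions}
\begin{itemize}
\item We find the price of universality for $M$ experts up to absolute constants. For large $T$ it has order
$$\begin{cases}
\sqrt M\,(\log T)^{1/4}, & 2\le M\le(\log T)^{3/2},\\
\log T, & (\log T)^{3/2}\le M\le\exp((\log T)^{3/2}),\\
\sqrt{\log M}\,(\log T)^{1/4}, & \exp((\log T)^{3/2})\le M\le\exp(T^{1/4}).
\end{cases}$$
In particular, the cost $\sqrt{\log M}$ of selecting experts does not multiply the cost $\log T$ of covering all time scales.
\item We find the price on the Euclidean ball in every dimension.
\item We derive adversarial lower bounds for each individual route, and an expert algorithm whose regret is bounded by the same quantities.
\item We conclude that this algorithm matches every timing-free guarantee of every other algorithm, within a factor that cannot be improved.
\end{itemize}

\subsection{Outline}
Section \ref{s:problem} defines the problem. Section \ref{s:lower} bounds $V_T(u)$ from below. Section \ref{s:alg} presents the algorithm. Section \ref{s:known} constructs routes that are much easier when known. Section \ref{s:universal} gives the main theorem, and Section \ref{s:conclusion} concludes. The longer proofs are in the appendices.

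\section{Problem Description}\label{s:problem}
In round $t$ the learner chooses $p_t\in\mathcal K\subset\R^M$ and then sees $l_t\in\mathcal L$. Its regret against $u\in\mathcal K^T$ is
$$R_T(u)=\sum_{t=1}^T l_t^\top(p_t-u_t).$$
Upper bounds extend to convex losses by taking subgradients. We write $|\cdot|$ for the Euclidean norm and consider two settings.
\begin{itemize}
\item \emph{Experts.} Here $M\ge2$, $\mathcal K$ is the probability simplex, $\mathcal L=[-1,1]^M$, $\|\cdot\|$ is the $\ell^1$-norm, and $s_T=\sqrt{T\log M}$.
\item \emph{Euclidean.} Here $\mathcal K=\mathcal L$ is the unit ball, $\|\cdot\|=|\cdot|$, and $s_T=\sqrt T$.
\end{itemize}
In both, $s_T$ is the usual scale of static regret. The letters $c,C$ denote positive absolute constants that may change between lines.

\subsection{Routes and the Price of Universality}
\begin{definition}[Route]
A route is a finite sequence $r=(r_1,\dots,r_N)$. A retiming of $r$ is a sequence $(r_{\sigma(t)})_t$ with $\sigma$ nondecreasing, so waiting and skipping are allowed. For a route in $\mathcal K$, $V_T(r)$ is the min-max regret against all its retimings of length $T$.
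\end{definition}

\begin{definition}[Price of Universality]
$\Pi(M,T)$ is the infimum of the numbers $\Pi$ for which some algorithm satisfies
$$R_T(u)\le\Pi\cdot(V_T(u)+s_T)\quad\text{for all }u\in\mathcal K^T\text{ and all losses}.$$
\end{definition}

We will show that $\Pi(M,T)$ has the order of
$$\Gamma=(\log T)^{1/4}\cdot\begin{cases}
\sqrt{\min\{M,(\log T)^{3/2}\}+\log M}&\text{(experts)},\\
\sqrt{\min\{M,(\log T)^{3/2}\}}&\text{(Euclidean)}.
\end{cases}$$

For a bounded class $\mathcal U$ of sequences, its sequential Rademacher complexity is
$$\rho(\mathcal U)=\sup_g\E\sup_{u\in\mathcal U}\sum_{t=1}^T\epsilon_tg_t^\top u_t .$$
Here the $\epsilon_t$ are independent uniform signs, and $g_t\in\mathcal L$ is predictable, meaning a function of $\epsilon_1,\dots,\epsilon_{t-1}$. For $\mathcal U\subseteq\mathcal K^T$, the min-max regret lies between $\rho(\mathcal U)$ and $2\rho(\mathcal U)$. The lower bound uses the losses $-\epsilon_tg_t$. For the upper bound, the minimax theorem bounds the value by the supremum over loss processes of $\E\sup_u\sum_t(\E_{t-1}l_t-l_t)^\top u_t$, and sequential symmetrization \cite{rst} applies.

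Let $\rho_T(r)$ be the complexity of the retimings of $r$. Then
\begin{equation}\label{e:basic}
\rho_T(r)\le V_T(r)\le2\rho_T(r),\qquad
\rho_{2T}(r)\le2\rho_T(r),\qquad
\rho_T(r)+\rho_{T'}(r')\le\rho_{T+T'}(rr'),
\end{equation}
where $rr'$ is the concatenation. The last two bounds follow by splitting the rounds in two. Also, $\rho_T(r)$ is nondecreasing in $T$ and unchanged by translating $r$. It does not increase when points of $r$ are deleted. Nor does it increase when consecutive points are replaced by their average, since a linear function is at least as large at one of those points.

\subsection{Some Definitions}
Unless stated otherwise, $T=2^n$ with $n\ge1$. We view $u$ as the step function equal to $u_t$ on $((t-1)/T,t/T]$, and put $\nu=\rho_T(u)/\sqrt T$.

\begin{definition}[Haar Coefficients]
A node is a dyadic interval $J\subseteq(0,1]$ of length $2^{-j}$, where $0\le j<n$ is its level. Its halves are $J_-$ and $J_+$. We set
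$$h_J=2^{j/2}(1_{J_-}-1_{J_+}),\qquad\Lambda_J(x)=\int_{-\infty}^xh_J,\qquad\theta_J=\int uh_J\in\R^M .$$
For a set $Q$ of nodes, $\theta_{Q,m}$ is the vector $(\theta_{J,m})_{J\in Q}$. For the set of all nodes we write $\theta_{\cdot,m}$.
\end{definition}

With $\bar u$ the mean of $u$, orthonormality gives
\begin{equation}\label{e:haar}
\sum_t\epsilon_tg_t^\top u_t=\bar u^\top\sum_t\epsilon_tg_t+\sqrt T\sum_J\theta_J^\top Z_J,\qquad Z_J=\frac1{\sqrt T}\sum_th_J(t/T)\epsilon_tg_t .
\end{equation}

\begin{definition}[Bands, Chunks and Blocks]
A band of length $L$ is a set of levels $a,\dots,a+L-1$. A chunk consists of all nodes of the band inside one node of level $a$. Let $q$ be the least power of two exceeding $\sqrt L$. The $2^i$ nodes of a chunk at level $a+i$ are cut into blocks of $\min\{q,2^i\}$ consecutive nodes. For an array of vectors $b=(b_J)$,
$$\|b\|_\blk=\max_{\text{blocks }I}\Big(\frac1{\#I}\sum_{J\in I}|b_J|^4\Big)^{1/4}.$$
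The band is short if $L=1$ or $7L\le n-a$.
\end{definition}

Every band splits into short bands whose lengths satisfy
\begin{equation}\label{e:split}
\sum_iL_i^{1/4}\le CL^{1/4}.
\end{equation}
Indeed, while $k$ levels remain, take the first $\max\{1,\lfloor k/7\rfloor\}$ of them. The number remaining decreases geometrically.

\subsection{Tools from Probability}
Besides the inequalities of Khintchine, Azuma, Doob and Burkholder, we use three standard facts \cite{tal,ver}.
\begin{enumerate}
\item[(F1)] \emph{Talagrand's comparison.} Let $(X_f)$ be a centered Gaussian process and $(Y_f)$ a centered process, both separable. If $\E e^{\lambda(Y_f-Y_{f'})}\le\exp(K^2\lambda^2\E(X_f-X_{f'})^2)$ for all $\lambda,f,f'$, then $\E\sup Y_f\le CK\,\E\sup X_f$.
\item[(F2)] \emph{Concentration.} Let $F_1,\dots,F_k$ be convex $\lambda$-Lipschitz functions of a standard Gaussian vector or of independent signs. Then $\E\max F_i\le\max\E F_i+C\lambda\sqrt{\log(2k)}$.
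\item[(F3)] \emph{Chevet's inequality.} For a seminorm $K\le|\cdot|$ and independent standard Gaussian vectors $\gamma_1,\dots,\gamma_d$, we have $\E\sup_{|g|\le1}K(\sum_ig_i\gamma_i)\le C(\E K(\gamma_1)+\sqrt d)$.
\end{enumerate}

\section{Adversarial Lower Bounds}\label{s:lower}
This section shows that large Haar coefficients force regret even on a learner that knows the route. We begin with one level.

\begin{lemma}[Single Level Lower Bound]\label{l:level}
For every $u\in\mathcal K^T$ and every level $j$,
$$\sum_{J\text{ of level }j}2^j\|\theta_J\|^2\le4\nu^2 .$$
\end{lemma}

Adding this bound over $L$ levels loses a factor $L$. The next theorem exploits all the levels with one retiming and loses only $L^{1/4}$. For a route $v$ in a Euclidean space $H$ and a standard Brownian motion $B$ in $H$, let
$$G(v)=\E\sup_{\sigma\text{ nondecreasing}}\int_0^1v_{\sigma(t)}^\top\,dB(t).$$

\begin{theorem}[Gaussian Lower Bound]\label{t:gauss}
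Let $v$ have $2^L$ points, and regard its nodes as one chunk. For every array $b$ in $H$,
$$\sum_J\theta_J(v)^\top b_J\le CL^{1/4}\,G(v)\,\|b\|_\blk .$$
The constant does not depend on the dimension of $H$.
\end{theorem}

Call a matrix $A$ with $M$ rows \emph{feasible} if some symmetric random vector in $\mathcal L$ has covariance at least $AA^\top$ in the semidefinite order. Independent signs show that the identity is feasible for experts, and that $M^{-1/2}$ times the identity is feasible in the Euclidean setting.

\begin{lemma}[Passing to Bounded Losses]\label{l:transfer}
If $A$ is feasible and the route $r$ has at most $2(T')^{1/7}$ points, then $\sqrt{T'}\,G(A^\top r)\le C\rho_{T'}(r)$.
\end{lemma}

\begin{corollary}[Band Lower Bound]\label{c:band}
Let $u\in\mathcal K^T$, and let $Q$ range over the chunks of a band of length $L$.

(a) If the band is short, each $A_Q$ is feasible and $\|b\|_\blk\le1$, then
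$$\sum_Q\sum_{J\in Q}\theta_J^\top A_Qb_J\le CL^{1/4}\nu .$$

(b) In the expert setting, for every band,
$$\sum_Q\sum_{m=1}^M|\theta_{Q,m}|\le CL^{1/4}\nu .$$
\end{corollary}

Part (b) adds the contributions of all experts with no loss in $M$. This is why the price has a range in which it does not depend on $M$.

\section{Random Playout with Multiscale Norms}\label{s:alg}
We use one norm for few experts and another for many. For the first, split all $n$ levels into short bands as in \eqref{e:split}, and let $q_j$ be the block size at level $j$. A band of length $L$ contributes at most $C+L^{1/4}$ to $\sum_jq_j^{-3/2}$, so
\begin{equation}\label{e:q}
\sum_jq_j^{-3/2}\le Cn^{1/4}.
\end{equation}
For scalar or vector arrays, with $j$ the level of $J$, define
$$N_1(\theta)=\max_{\|b\|_\blk\le1}\sum_J\theta_J^\top b_J+n^{1/8}\Big(\sum_J2^jq_j^{-3/2}|\theta_J|^2\Big)^{1/2}.$$

For the second norm, let $L$ run through the powers of two below $2n$, starting at $1$. An $L$-chunk is a chunk of one of the bands $[aL,(a+1)L)\cap[0,n)$, $a=0,1,\dots$. For scalar arrays, define
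$$N_2(\theta)=\sum_LL^{5/8}\sum_{L\text{-chunks }Q}|\theta_Q| .$$
A star denotes the dual norm. Both norms are large enough to control the losses and small enough to be controlled by the route.

\begin{lemma}[Norms of the Losses]\label{l:noise}
Let $Z$ be as in \eqref{e:haar}, with predictable $g_t$ and $|g_t|\le1$. Then $\E N_1^*(Z)\le C$ in every dimension, and $\E N_2^*(Z)\le C$ in dimension one.
\end{lemma}

\begin{lemma}[Norms of the Competitor]\label{l:comp}
In the expert setting,
$$\sum_mN_1(\theta_{\cdot,m})\le C\sqrt M\,n^{1/4}\nu,\qquad
\sum_mN_2(\theta_{\cdot,m})\le Cn\nu,\qquad
\sum_m|\theta_{\cdot,m}|\le Cn^{1/4}\nu .$$
In the Euclidean setting, $N_1(\theta)\le C\sqrt M\,n^{1/4}\nu$.
\end{lemma}

For experts, take $i=1$ if $M\le n^{3/2}$ and $i=2$ otherwise. Define a norm on sequences $x\in\R^T$ by
$$N(x)=\sqrt T\,N_i(\theta(x))+\sqrt{\log M}\,|x| .$$
Since $|u_{\cdot,m}|\le\sqrt T(\bar u_m+|\theta_{\cdot,m}|)$, Lemma \ref{l:comp} gives
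\begin{equation}\label{e:N}
\sum_mN(u_{\cdot,m})\le s_T+C\Gamma\rho_T(u).
\end{equation}
The algorithm in Fig.~\ref{f:alg} applies to this norm the random playout method of \cite{rss} and the projection device of \cite{co}. We write $e_m$ for the $m$th unit vector.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE \textbf{Input:} a budget $D>0$.
\FOR{$t=1,\dots,T$}
\STATE For independent signs $\epsilon_{s,m}$, $s>t$, define
$\psi_m(z)=N^*(y_{1,m},\dots,y_{t-1,m},z,4\epsilon_{t+1,m},\dots,4\epsilon_{T,m})$.
\STATE Put $\alpha_m=\frac12(\psi_m(1)+\psi_m(-1))$, $\beta_m=\frac12(\psi_m(1)-\psi_m(-1))$ and $a=\arg\max_m\alpha_m$.
\STATE Set $x_t=D\,\E[\beta_ae_a]$. Play a point $p_t\in\mathcal K$ nearest to $x_t$ in $\ell^1$.
\STATE Observe $l_t$. Set $y_t=-(l_t+d_t)/2$, where $d_t$ is a subgradient at $x_t$ of the $\ell^1$-distance to $\mathcal K$.
\ENDFOR
\end{algorithmic}
\caption{Multiscale random playout.}\label{f:alg}
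\end{figure}

\begin{theorem}[Playout Regret]\label{t:playout}
The algorithm in Fig.~\ref{f:alg} has $R_T(u)\le CD$ for every $u\in\mathcal K^T$ with $\sum_mN(u_{\cdot,m})\le D$.
\end{theorem}

\begin{remark}[Computation]
We have $|\beta_m|\le(\log M)^{-1/2}$. An average of $MT^2$ playouts therefore estimates $x_t$ with expected $\ell^1$ error at most $CD/T$, which adds $CD$ to the expected regret. Each value of $N^*$ is a convex program of polynomial size and is needed only to inverse polynomial accuracy. So the bound holds in expectation for a polynomial-time algorithm.
\end{remark}

\section{The Advantage of Knowing the Route}\label{s:known}
To bound the price from below, we need upper bounds for a learner that knows the route. For a real function $f$ on the grid $\{0,1/T,\dots,1\}$, put $\omega_k(f,x)=\max_{|y-x|\le2^{-k}}|f(y)-f(x)|$ and
$$\|f\|_{\mathcal S}^2=\max_x\sum_{k=0}^n2^k\omega_k(f,x)^2,\qquad
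\|f\|_{\mathcal H}^2=T\sum_{i=1}^T\big(f(\tfrac iT)-f(\tfrac{i-1}T)\big)^2,$$
$$K(f)=\inf\big\{n^{1/4}\|f_1\|_{\mathcal S}+\|f_2\|_{\mathcal H}:\ f=f_1+f_2\big\}.$$

\begin{lemma}[Known Route Regret]\label{l:known}
Every route $r$ indexed by the grid satisfies
$$\rho_T(r)\le C\sqrt T\,\sup_{g\in\mathcal L}K(g^\top r).$$
\end{lemma}

For $\frac12$-H\"older routes this gives the familiar order $n^{3/4}\sqrt T$. Its extra strength is that each loss may concentrate on different scales at different places. We apply it to a Brownian route, for which no single loss vector is well aligned with most of the increments.

\begin{theorem}[Price Lower Bound]\label{t:price}
There is an absolute $T_0$ such that $\Pi(M,T)\ge c\Gamma$ for all integers $T\ge T_0$, provided in the expert setting that $\log M\le T^{1/4}$. The same holds for the expected regret of randomized algorithms.
\end{theorem}

\section{Universal Competition}\label{s:universal}
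We run copies of Fig.~\ref{f:alg} with budgets $D=2^k\sqrt T$, $0\le k\le n$, and combine them by exponential weighting. Restarting on epochs of lengths $2,4,8,\dots$ removes the need to know the horizon.

\begin{theorem}[Price of Universality]\label{t:main}
In each setting there is one algorithm that satisfies, for all integers $T\ge2$, all losses and all $u\in\mathcal K^T$,
$$R_T(u)\le Cs_T+C\Gamma\cdot\big(V_T(u)+\sqrt T\big).$$
Consequently, under the conditions of Theorem \ref{t:price},
$$c\Gamma\le\Pi(M,T)\le C\Gamma .$$
\end{theorem}

Call $\Phi:\mathcal K^T\to[0,\infty]$ \emph{timing-free} if $\Phi(u')\le\Phi(u)$ whenever $u'$ is a retiming of $u$. Examples are increasing functions of the number of switches, the number of experts used, and the path length in any metric. Such a bound remains timing-free if it is claimed only for competitors in a given subset of $\mathcal K$.

\begin{corollary}[Universality over Guarantees]
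Suppose $\Phi$ is timing-free and some algorithm has $R_T(u)\le\Phi(u)$ for all $u$ and all losses. Then the algorithm of Theorem \ref{t:main}, which does not know $\Phi$, has $R_T(u)\le C\Gamma\cdot(\Phi(u)+s_T)$. Under the conditions of Theorem \ref{t:price}, no algorithm has this property with a factor below $c\Gamma$.
\end{corollary}
\begin{proof}
The given algorithm has regret at most $\Phi(u)$ against all retimings of $u$, so $V_T(u)\le\Phi(u)$. Conversely, fix $r\in\mathcal K^T$. The function equal to $V_T(r)+1$ on the retimings of $r$, and infinite elsewhere, is timing-free and achievable. Matching all these functions within a given factor bounds $\Pi(M,T)$ by a constant times that factor.
\end{proof}

\section{Conclusion}\label{s:conclusion}
We have determined what a learner loses by not knowing the route of its competitor, jointly in the horizon and the number of experts. Choosing a better timing-free measure of non-stationarity can improve on our algorithm by at most this factor, which is $O(\log T)$ for polynomially many experts.

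Our results assume bounded losses and do not adapt to their ranges as those of \cite{gk} do. The expert algorithm runs in polynomial time, which is far above the logarithmic overhead of \cite{gk}. The Euclidean algorithm is obtained from the minimax theorem, and we make no claim about its running time.

\appendices

\section{Proofs of Section \ref{s:lower}}
\subsection{Proof of Lemma \ref{l:level}}
Let $\delta_J$ be the diameter of $u$ on $J$, so that $\|\theta_J\|\le2^{-j/2}\delta_J/2$. We may assume that some $\delta_J$ at level $j$ is positive. A route with two points at distance $\delta$ has $\rho_k\ge\delta\sqrt{k/8}$. To see this, let every $g_t$ be a norming vector of their difference, use the two constant retimings, and apply Khintchine's inequality.

Give node $J$ of level $j$ a horizon of $\lceil T\delta_J^2/(2\sum_{J'}\delta_{J'}^2)\rceil$ rounds, where the sum is over that level. There are at most $T/2$ nodes, so the horizons total at most $T$. By \eqref{e:basic}, $\rho_T(u)\ge\frac14(T\sum_J\delta_J^2)^{1/2}$. \qed

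\subsection{Proof of Theorem \ref{t:gauss}}
Let $X=\max\{\sum_J\theta_J^\top b_J:\|b\|_\blk\le1\}$, where $\theta=\theta(v)$, and let $b$ attain the maximum. Let $\Delta$ be the diameter of $v$. Two constant retimings give $\Delta\le CG(v)$.

For a Lipschitz function $f$ put $c_J(f)=\int f'h_J$. This equals $2^{j/2}$ times a second difference of $f$ at the ends and midpoint of $J$. Also $c_J(\Lambda_{J'})=1\{J=J'\}$. We identify a block with the union of its nodes, but keep blocks of different levels distinct. Sums over blocks run over levels $1\le j<L$. The constant $0<\delta\le1/22$ is fixed at the end.

The plan is to construct a sub-Gaussian noise and a random time change, so that the mean of the time-changed noise is close to a target built from $b$.

\emph{Step 1: the target.} Let $\hat J$ be the parent of $J$. The function $\Lambda_J-2^{-3/2}\Lambda_{\hat J}$ has integral zero. Put
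$$z_I=\sum_{J\in I}b_J(\Lambda_J-2^{-3/2}\Lambda_{\hat J}),\qquad z=\sum_Iz_I .$$
Each $z_I$ is supported in $I$. Apart from the missing root term, $c(z)$ equals $b-b'$, where $b'_J=2^{-3/2}(b_{J_-}+b_{J_+})$ and $b'_J=0$ at the last level. The children of a block form one or two blocks, so convexity gives $\|b'\|_\blk\le2^{-1/2}$. Hence
\begin{equation}\label{e:target}
\sum_J\theta_J^\top c_J(z)\ge(1-2^{-1/2})X-\Delta .
\end{equation}

\emph{Step 2: the time change.} Let $3I$ and $5I$ be the concentric dilates of $I$. Let $\phi_I$ equal $1$ on $3I$, vanish outside $5I$, and be linear in between. Take independent signs $\xi_I$, and define maps of the real line by $\tau_0(x)=x$ and
$$\tau_j=\tau_{j-1}+\delta2^{-j}\sum_{I\text{ of level }j}a_I\xi_I\phi_I,\qquad
a_I=1\{|\tau_{j-1}'-1|\le\tfrac14\text{ on }5I\}.$$
Put $\tau=\tau_{L-1}$. At a given point, at most two terms of level $j$ change the slope, each by $\delta/\min\{q,2^j\}$. All slopes therefore stay in $[\frac12,\frac32]$. The slope at a point is a martingale with variance at most $2\delta^2(\frac13+L/q^2)\le3\delta^2$.

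For $I$ of level $j$, the map $\tau_{j-1}$ is affine on each of the five translates of $I$ that form $5I$. Chebyshev's inequality gives $\mathbb P(a_I=0)\le240\delta^2\le\frac12$. Thus $\alpha_I=a_I/\E a_I$ lies in $[0,2]$ and has mean one. Since the $\phi_I$ of one level sum to at most $4$,
\begin{equation}\label{e:shift}
|\tau-\tau_{j-1}|\le8\delta2^{-j}.
\end{equation}

\emph{Step 3: the noise.} For $I$ of level $j$ put
$$Y_I=\delta^{-1}2^j\alpha_I\,z_I\circ\tau_{j-1}^{-1},\qquad Y=\sum_I\xi_IY_I .$$
These functions are supported in $[-1,2]$. We have $Y_I=\delta^{-1}\alpha_I\sum_{J\in I}b_J\chi_J$, where $\chi_J=2^j(\Lambda_J-2^{-3/2}\Lambda_{\hat J})\circ\tau_{j-1}^{-1}$. Each $\chi_J$ is supported in $\tau_{j-1}(\hat J)$, is bounded by $C2^{j/2}$, and is $C2^{3j/2}$-Lipschitz. It has integral zero because $\tau_{j-1}$ is affine on $I$.

It follows that $|\int\chi_J\chi_{J'}|\le C2^{-3(k-j)/2}$ for $J,J'$ of levels $j\le k$. The support for $J'$ meets $O(1)$ supports of level $j$, and the support for $J$ meets $O(2^{k-j})$ of level $k$. By Schur's test, the $(j,k)$ part of the Gram matrix has norm at most $C2^{-|k-j|}$. The whole Gram matrix thus has norm at most $C$, for every choice of signs. As $\sum_{J\in I}|b_J|^2\le q$, every $f\in L^2(\R;H)$ satisfies
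$$\sum_I\langle f,Y_I\rangle^2\le Cq\delta^{-2}\|f\|_{L^2}^2 .$$
Each $Y_I$ depends only on the signs of earlier levels. So $\exp(\langle f,Y\rangle-\frac12\sum_I\langle f,Y_I\rangle^2)$ has mean at most one, and $\E e^{\langle f,Y\rangle}\le\exp(Cq\delta^{-2}\|f\|_{L^2}^2)$.

Extend the step function $v$ to the real line by its two end values. Then $v\circ\tau^{-1}$ is a retiming of $v$. Applying (F1) to all retimings on $[-1,2]$, and rescaling time, gives
\begin{equation}\label{e:compare}
\E\langle v\circ\tau^{-1},Y\rangle\le C\sqrt q\,\delta^{-1}G(v).
\end{equation}

\emph{Step 4: the mean.} Let $F_I(t)=\int_{-\infty}^tY_I$, which vanishes outside $\tau_{j-1}(I)$. Put $w_I(x)=\E[\xi_IF_I(\tau(x))]$ and $w=\sum_Iw_I$. After a change of variables, the left side of \eqref{e:compare} is $\int v^\top w'$. Since $w$ has compact support, we may subtract from $v$ its mean on $(0,1]$. This gives
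\begin{equation}\label{e:pull}
\E\langle v\circ\tau^{-1},Y\rangle\ge\sum_J\theta_J^\top c_J(w)-\Delta(|w(0)|+|w(1)|).
\end{equation}

Let $\beta_I(x)$ be the sum of $|b_J|$ over the nodes $J\in I$ within distance $2^{1-j}$ of $x$. We claim that
\begin{equation}\label{e:local}
|w_I(x)-z_I(x)|\le C\delta2^{-j/2}\beta_I(x),\qquad|w_I'(x)|+|z_I'(x)|\le C2^{j/2}\beta_I(x),
\end{equation}
the second almost everywhere. Outside $3I$ the left sides vanish, by \eqref{e:shift}. For $x\in3I$, condition on the levels before $j$, and write $t_0=\tau_{j-1}(x)$. The function $\phi_I$ is constant on $3I$, and all other remaining increments of $\tau$ are orthogonal to $\xi_I$. Hence
$$\E[\xi_I(\tau(x)-t_0)]=\delta2^{-j}a_I,\qquad\E[\xi_I\tau'(x)]=0 .$$
Within distance $8\delta2^{-j}$ of $t_0$, the function $Y_I$ has Lipschitz constant at most $C\delta^{-1}2^{3j/2}\beta_I(x)$. Expanding $F_I$ at $t_0$ gives
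$$\E[\xi_IF_I(\tau(x))]=\alpha_Iz_I(x)+O(\delta2^{-j/2}\beta_I(x)).$$
The derivative of the left side equals $\E[\xi_I(Y_I(\tau(x))-Y_I(t_0))\tau'(x)]$, which is $O(2^{j/2}\beta_I(x))$. Removing the conditioning proves the claims on $w_I$. The bound on $z_I'$ is immediate.

\emph{Step 5: the error.} Let $f_j$ and $\beta_j$ be the sums of $w_I-z_I$ and of $\beta_I$ over the blocks of level $j$. For $J$ of level $k$, let $\beta_{j,J}$ be the supremum of $\beta_j$ on the closure of $J$. The two expressions for $c_J$ and \eqref{e:local} give
$$|c_J(f_j)|\le C\min\{\delta2^{(k-j)/2},2^{(j-k)/2}\}\,\beta_{j,J}.$$

The average of $\beta_{j,J}^4$ over a block $I$ of level $k$ is at most $C2^{|k-j|}$. Indeed, $\beta_{j,J}^4\le C\sum|b_{J'}|^4$, summed over the nodes $J'$ of level $j$ within $2^{1-j}$ of $J$. If $k\ge j$, each $J'$ is counted $O(2^{k-j})$ times, and these $J'$ lie in $O(1)$ blocks of at most $\#I$ nodes. If $k<j$, each is counted $O(1)$ times, and they lie in blocks with $O(2^{j-k}\#I)$ nodes in total. Therefore
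$$\|c(w-z)\|_\blk\le C\sum_{i\in\mathbb Z}2^{|i|/4}\min\{\delta2^{i/2},2^{-i/2}\}\le C\delta^{1/4}.$$

Finally, $z(0)=z(1)=0$ and $\beta_j\le C2^{j/4}$, so \eqref{e:local} gives $|w(0)|+|w(1)|\le C$. Combining \eqref{e:target}, \eqref{e:compare} and \eqref{e:pull},
$$(1-2^{-1/2}-C\delta^{1/4})X\le C\sqrt q\,\delta^{-1}G(v)+C\Delta .$$
Take $\delta$ to be a small absolute constant and use $q\le2\sqrt L$. \qed

\subsection{Proof of Lemma \ref{l:transfer}}
Let $r$ have $k$ points. Translate it so that $r_1=0$, and let $\Delta=\max_i\|r_i\|$, which we may assume positive. The two-point bound above gives $\Delta\sqrt{T'}\le C\rho_{T'}(r)$. Let $g_t$ be independent copies of the vector that witnesses feasibility. By symmetry,
$$\E\max_\sigma\sum_tg_t^\top r_{\sigma(t)}\le\rho_{T'}(r).$$

We have $|A^\top r_i|\le\Delta$. Rounding the $k-1$ switching times to multiples of $1/T'$ therefore changes $\sqrt{T'}G(A^\top r)$ by at most $Ck\Delta\sqrt{\log(2T')}$. The result is the expected maximum above, with Gaussian vectors of covariance $AA^\top$ in place of $g_t$. By Jensen's inequality, raising their covariance to that of $g_t$ can only increase it.

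It remains to replace these Gaussian vectors by the $g_t$. We use Lindeberg's method with a soft maximum, as in \cite{chat}. The function
$$F=\lambda^{-1}\log\sum_\sigma\exp\Big(\lambda\sum_tg_t^\top r_{\sigma(t)}\Big)$$
is within $k\log(2T')/\lambda$ of the maximum. Its third derivative in $g_t$ along $y$ is at most $8\lambda^2\max_i|y^\top r_i|^3$ in absolute value. For either distribution of $y$ this bound has mean at most $C\lambda^2k\Delta^3$. The first two moments agree, so replacing the vectors one at a time changes $\E F$ by at most $CT'\lambda^2k\Delta^3$.

With $\lambda=(T')^{-1/3}/\Delta$, all the errors together are at most $Ck\Delta(T')^{1/3}\log(2T')\le C\Delta\sqrt{T'}$. \qed

\subsection{Proof of Corollary \ref{c:band}}
(a) Let the band start at level $a$, and put $T'=2^{n-a}$. Let $r^Q$ be the route of the averages of $u$ over the $2^L$ equal parts of the root of $Q$. Its Haar coefficients are $2^{a/2}\theta_J$, $J\in Q$. The band is short, so Theorem \ref{t:gauss} and Lemma \ref{l:transfer} apply to $A_Q^\top r^Q$ and give
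$$\sum_{J\in Q}\theta_J^\top A_Qb_J\le CL^{1/4}\rho_{T'}(r^Q)/\sqrt T .$$
By \eqref{e:basic} and the averaging property, $\sum_Q\rho_{T'}(r^Q)\le\rho_T(u)$.

(b) By \eqref{e:split} and the triangle inequality, it suffices to treat short bands. If $A$ has unit rows, then $\sqrt{2/\pi}\,A$ is feasible, by the sign rounding familiar from \cite{nes}. Indeed, for a standard Gaussian $\gamma$, the vector $g=\mathrm{sign}(A\gamma)$ has covariance at least $\E[g\gamma^\top]\E[\gamma g^\top]=\frac2\pi AA^\top$.

For each $Q$, let row $m$ of $A$ be a unit vector in the direction of $\theta_{Q,m}$, and let $(b_J)_{J\in Q}$ be the standard basis of $\R^Q$. Then $\sum_{J\in Q}\theta_J^\top Ab_J=\sum_m|\theta_{Q,m}|$, and (a) applies. \qed

\section{Proofs of Section \ref{s:alg}}
\subsection{Proof of Lemma \ref{l:noise}}
\emph{The norm $N_1$.} Conditionally on the rounds before $J$, we have $\E|Z_J|^{24}\le C$, by Burkholder's inequality in Hilbert space. The average of $|Z_J|^4$ over a block $I$ of level $j$ is therefore at most $C+D_I$, where $D_I$ is an average of $q_j$ martingale differences with bounded sixth moments. Burkholder's inequality gives $\E D_I^6\le Cq_j^{-3}$.

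Call a block and its nodes bad if $D_I>1$. With the bad nodes set to zero, $\|Z\|_\blk\le C$. On a bad block, the average of $|Z_J|^2$ is at most $CD_I^6$. The Cauchy--Schwarz inequality and \eqref{e:q} give
$$\E N_1^*(Z)\le C+n^{-1/8}\Big(\E\sum_{J\text{ bad}}2^{-j}q_j^{3/2}|Z_J|^2\Big)^{1/2}
\le C+Cn^{-1/8}\Big(\sum_jq_j^{-3/2}\Big)^{1/2}\le C .$$

\emph{The norm $N_2$.} For a set $S$ of nodes, let $k_L(S)$ be the number of $L$-chunks it meets, and put $\len(S)=3\sum_LLk_L(S)\ge3\#S$. We first show that $\sum_Se^{-\len(S)}\le2$.

Let $\Sigma_L$ be the largest value, over $L$-chunks, of the sum of $\exp(-3\sum_{L'\le L}L'k_{L'}(S))$ over nonempty subsets $S$ of the chunk. A $2L$-chunk is a union of at most $2^L+1$ $L$-chunks. So
$$\Sigma_1=e^{-3},\qquad\Sigma_{2L}\le e^{-6L}\big((1+\Sigma_L)^{2^L+1}-1\big).$$
Since $(2^L+1)e^{-3L}<\log2$, induction gives $\Sigma_L\le e^{-3L}$. For the largest $L$ there is only one chunk, which proves the claim.

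By the Azuma--Hoeffding bound and orthonormality, $\E e^{y^\top Z}\le e^{|y|^2/2}$ for each fixed $y$. Averaging over Gaussian $y$ supported on $S$, with variance $\frac12$ per entry, gives $\E e^{|Z_S|^2/4}\le2^{\#S/2}$. Thus
$$\Xi=\sum_S\exp\big(|Z_S|^2/4-2\len(S)\big)\quad\text{satisfies}\quad\Xi\ge1,\quad\E\Xi\le2 .$$

Now sieve the coefficients. For $L=1,2,4,\dots$ in turn, delete all remaining nodes from every $L$-chunk in which the remaining coefficients have squared norm at most $400L^{5/4}$. The deleted nodes contribute at most $20N_2(\theta)$ to $\theta^\top Z$, for every $\theta$.

Let $S$ be the set of survivors. The chunks are nested, so an $L$-chunk meeting $S$ lost no node at stage $L$ or later. It therefore carries more than $400L^{5/4}$ of $|Z_S|^2$. Hence
$$2\len(S)\le\frac6{400}\sum_LL^{-1/4}|Z_S|^2\le\frac18|Z_S|^2,$$
and so $|Z_S|^2\le8\log\Xi$. As $|\theta|\le N_2(\theta)$, we obtain $N_2^*(Z)\le20+\sqrt{8\log\Xi}$. Jensen's inequality finishes the proof. \qed

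\subsection{Proof of Lemma \ref{l:comp}}
The third bound is Corollary \ref{c:band}(b) for the band of all levels. For each $L$ there are at most $2n/L$ bands in the definition of $N_2$. The same corollary gives
$$\sum_mN_2(\theta_{\cdot,m})\le C\sum_LL^{5/8}\,\frac nL\,L^{1/4}\nu\le Cn\nu .$$

By Lemma \ref{l:level} and \eqref{e:q}, the second term of $N_1(\theta)$ for the vector array $\theta$ is at most $Cn^{1/4}\nu$. The sum of the corresponding scalar terms over $m$ is at most $\sqrt M$ times as large.

For the first term in the Euclidean setting, use Corollary \ref{c:band}(a) with $M^{-1/2}$ times the identity, and sum over the bands by \eqref{e:split}. For experts, let $b^m$ attain the maximum for $\theta_{\cdot,m}$, and put $b_J=M^{-1/2}(b_J^m)_m$. Convexity gives $\|b\|_\blk\le1$. Corollary \ref{c:band}(a) with the identity, summed over the bands, bounds $\sum_J\theta_J^\top b_J$ by $Cn^{1/4}\nu$, as required. \qed

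\subsection{Proof of Theorem \ref{t:playout}}
Note that $y_t\in[-1,1]^M$. Define
$$\Psi_t=\E\max_mN^*(y_{1,m},\dots,y_{t,m},4\epsilon_{t+1,m},\dots,4\epsilon_{T,m}).$$
By \eqref{e:haar} and Lemma \ref{l:noise}, $\E N^*(\epsilon_{\cdot,m})\le C$. The function $N^*$ is convex and $(\log M)^{-1/2}$-Lipschitz, so (F2) gives $\Psi_0\le C$.

Fix the signs after round $t$. The convex function $\psi_m$ lies below its chord $\alpha_m+\beta_mz$ on $[-1,1]$ and above it outside. Therefore $\E\max_m\psi_m(4\epsilon_{t,m})$ is at least $\alpha_a$. For each $m\ne a$, since $\alpha_a\ge\alpha_m$, it is also at least
$$\alpha_m+4\E\max\{\beta_a\epsilon_{t,a},\beta_m\epsilon_{t,m}\}=\alpha_m+2\max\{|\beta_a|,|\beta_m|\}.$$
It follows that, for every $y\in[-1,1]^M$,
$$\max_m\psi_m(y_m)-\beta_ay_a\le\E\max_m\psi_m(4\epsilon_{t,m}).$$
Averaging over the later signs gives $\Psi_t\le\Psi_{t-1}+y_t^\top x_t/D$. Hence
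$$\sum_ty_t^\top u_t\le D\Psi_T\le D\Psi_0+\sum_ty_t^\top x_t .$$
Finally, $l_t^\top(p_t-x_t)\le\|p_t-x_t\|\le d_t^\top(x_t-u_t)$, because the distance to $\mathcal K$ is convex and vanishes at $u_t$. So $R_T(u)\le2\sum_ty_t^\top(u_t-x_t)\le2D\Psi_0$. \qed

\section{Proofs of Section \ref{s:known}}
\subsection{Proof of Lemma \ref{l:known}}
Decompose each function $g_t^\top r$ as in the definition of $K$. It suffices to bound $\E\max_\sigma\sum_t\epsilon_tf_t(\sigma(t))$ for predictable functions $f_t$ in the unit ball of one of the two seminorms.

\emph{The case $\|f_t\|_{\mathcal H}\le1$.} Let $\nabla_if_t$ be the $i$th increment of $f_t$. The terms $\epsilon_tf_t(0)$ have mean zero, and the rounds with $\sigma(t)\ge i/T$ form a final segment. By Doob's inequality, the expectation is at most
$$2\sum_i\E\max_s\Big|\sum_{t\le s}\epsilon_t\nabla_if_t\Big|\le4\sum_i\Big(\E\sum_t(\nabla_if_t)^2\Big)^{1/2}\le4\sqrt T .$$

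\emph{The case $\|f_t\|_{\mathcal S}\le1$.} We prove the bound $Cn^{1/4}\sqrt T$ by coding $\sigma$ at increasing precision. Index the rounds by $1/T,\dots,1$ and put $\sigma(0)=0$. We may assume $\sigma(1)=1$ at a cost of at most $1$.

Let $\mu_J$ be the mean slope of $\sigma$ on $J$, and $\bar\mu_J=\max\{1,\mu_J\}$. Let $\alpha_J$ be the value of $\sigma$ at the midpoint of $J$ minus the mean of its end values. On the grid,
$$\sigma(t)=t+\sum_J\alpha_J\,2^{1+j/2}\Lambda_J(t),$$
where each tent $2^{1+j/2}\Lambda_J$ has height one. The children of $J$ have slopes $\mu_J\pm2^{j+1}\alpha_J$. For $|y|\le\mu$, the binomial series gives
$$\mu^{2/3}-\tfrac12\big((\mu+y)^{2/3}+(\mu-y)^{2/3}\big)\ge\tfrac19y^2\mu^{-4/3}.$$
Summing over the nodes with weights $2^{-j}$ and telescoping, we get
\begin{equation}\label{e:energy}
\sum_jE_j\le\tfrac94,\qquad E_j=2^j\sum_{J\text{ of level }j}\alpha_J^2\bar\mu_J^{-4/3}.
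\end{equation}
The slopes form a nonnegative dyadic martingale of mean one. By Doob's weak type inequality, $w(t)=\max_{J\ni t}\bar\mu_J^{3/4}$ satisfies $\sum_tw(t)\le4T$.

\emph{The code.} Take a power of two $q\in[\sqrt n,2\sqrt n)$. At stage $k=1,\dots,n$, define $i$ for each level $j$ by $2^j=2^{k+i}/q$, and put $\eta_j=2^{-k-|i|/4}$. Let $y_J=0$ if $|\alpha_J|\le\eta_j\bar\mu_J^{3/4}$. Otherwise let $y_J$ be an integer nearest to $\alpha_J/\eta_j$.

Obtain $\sigma_k$ by replacing each $\alpha_J$ by $\eta_jy_J$ and rounding the values to the nearest grid point. Put $\sigma_0(t)=t$. Then $\sigma_k$ is determined by the integer array $y$, and
\begin{equation}\label{e:approx}
|\sigma_k(t)-\sigma(t)|\le C2^{-k}w(t).
\end{equation}
Give the array the length $\len_k=\sum_J(2+2|i|)\log(1+|y_J|)$, with $\len_0=0$. Summing over all integer arrays,
\begin{equation}\label{e:kraft}
\sum_ye^{-\len_k}\le\exp\Big(C\sum_j2^j4^{-|i|}\Big)\le e^{C2^k/q}.
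\end{equation}

To bound the lengths, put $x_J=|\alpha_J|\bar\mu_J^{-2/3}/\eta_j$. If $y_J\ne0$, then $x_J\ge\bar\mu_J^{1/12}\ge1$ and $|\alpha_J|/\eta_j\le x_J^9$. So $\log(1+|y_J|)\le C\min\{x_J^{1/2},x_J^2\}$ in all cases. The average of $x_J^2$ over level $j$ is $2^{-2i+|i|/2}q^2E_j$. Use $x_J^2$ when $i\ge0$, and use $x_J^{1/2}$ with Jensen's inequality when $i<0$. Either way,
$$\sum_{J\text{ of level }j}\log(1+|y_J|)\le C\,\frac{2^k}q\,2^{-3|i|/8}(1+q^2E_j).$$
With \eqref{e:energy}, every $\sigma$ satisfies
\begin{equation}\label{e:length}
\sum_k2^{-k}\len_k\le C(n/q+q)\le C\sqrt n .
\end{equation}

\emph{The chain.} By \eqref{e:approx}, there is an integer $k_t\ge0$ with $2^{k_t}\le Cw(t)$ such that $|f_t(\sigma_k(t))-f_t(\sigma(t))|\le\omega_{\max\{k-k_t,0\}}(f_t,\sigma(t))$ for all $k$. Hence
$$\sum_{k=0}^n2^k|f_t(\sigma_k(t))-f_t(\sigma(t))|^2\le Cw(t).$$
Replacing $\sigma$ by $\sigma_n$ thus costs at most $C\sqrt T$. Moreover, the differences $D_k(t)=f_t(\sigma_k(t))-f_t(\sigma_{k-1}(t))$ satisfy $\sum_{k,t}2^kD_k(t)^2\le CT$.

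Let $\lambda_k=\lambda2^k$. Summing over all pairs of arrays of stages $k-1$ and $k$, define
$$\Xi_k=\sum\exp\Big(\lambda_k\sum_t\epsilon_tD_k(t)-\frac{\lambda_k^2}2\sum_tD_k(t)^2-\len_k-\len_{k-1}\Big).$$
For fixed arrays, $D_k(t)$ is predictable. So \eqref{e:kraft} gives $\E\log\Xi_k\le C2^k/q$. Bounding a single term by the sum $\Xi_k$ and using \eqref{e:length}, we find that every $\sigma$ satisfies
$$\sum_{k,t}\epsilon_tD_k(t)\le C\lambda T+\frac{C\sqrt n}\lambda+\sum_k\frac{\log\Xi_k}{\lambda2^k}.$$
The term for $\sigma_0$ has mean zero. Take expectations and set $\lambda=n^{1/4}/\sqrt T$. \qed

\subsection{Proof of Theorem \ref{t:price}}
We may round $T$ down to a power of two, padding with zero losses and a constant competitor. By \eqref{e:basic} this changes only constants. Put $\kappa=T^{1/5}$, so that $s_T\le\kappa\sqrt T$ for large $T$.

We choose independent losses of mean zero and a competitor that depends on them. Every learner then has expected loss zero, so
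\begin{equation}\label{e:ratio}
\Pi(M,T)\ge\frac{-\E\sum_tl_t^\top u_t}{2\E\rho_T(u)+\kappa\sqrt T}.
\end{equation}

\emph{A Brownian route.} Let $d=\min\{M,n^2\}$ in the Euclidean setting, and $d=\min\{\lfloor M/2\rfloor,n^2\}$ for experts. Take independent standard Gaussian vectors $\zeta_t\in\R^d$. For the nodes of levels $n/2\le j\le n-2$, put
$$\varphi_J=\frac{h_{J_+}-h_{J_-}}{\sqrt2},\qquad
\gamma_J=\frac1{\sqrt T}\sum_t\varphi_J(t/T)\zeta_t,\qquad
W=\sum_J\gamma_J\Lambda_J,\qquad r=\frac{\kappa W}{\sqrt d}.$$
The $\varphi_J$ are orthonormal, so the $\gamma_J$ are independent standard Gaussian vectors. Thus $W$ is part of the L\'evy expansion of a $d$-dimensional Brownian motion $B$, and is a conditional expectation of $B$.

For a fixed $x$, the seminorm $f\mapsto(\sum_k2^k\omega_k(f,x)^2)^{1/2}$ has second moment at most $Cn$ on a coordinate $B_1$, by Doob's inequality. It is also at most $C\|f\|_{\mathcal H}$. To see this, interpolate $f$ linearly, and let $a_j$ be the $L^2$-norm of $f'$ on $\{2^{-j-1}<|y-x|\le2^{-j}\}$. Then $2^{k/2}\omega_k(f,x)\le\sum_{j\ge k}2^{(k-j)/2}a_j$, and Young's inequality applies.

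By (F2) over the $T+1$ grid points, $\E\|B_1\|_{\mathcal S}\le C\sqrt n$, and hence $\E K(B_1)\le Cn^{3/4}$. Since $K\le\|\cdot\|_{\mathcal H}$, we can apply (F3) to the normalized increments of $B$. With Jensen's inequality and Lemma \ref{l:known}, this gives, for losses in the Euclidean ball,
$$\E\rho_T(r)\le C\kappa\sqrt T\,\big(n^{3/4}/\sqrt d+1\big).$$
On the other hand, $T^{-1}\sum_t\varphi_J(t/T)\Lambda_J(t/T)=2^{-j}/8$. The unit vectors $g_t=\mathrm{sign}(\zeta_t)/\sqrt d$ therefore satisfy
$$\E\sum_tg_t^\top r(t/T)=\kappa\sqrt{2T/\pi}\sum_J2^{-j}/8\ge c\kappa n\sqrt T .$$

Each coordinate of $W(x)$ has variance at most $T^{-1/2}$. So $\kappa|W_i(x)|\le1$ for all $i$ and all grid points, except with probability at most $2dT\exp(-T^{1/10}/2)$. On the exceptional event replace $W$ by zero. By the Cauchy--Schwarz inequality this changes the last expectation by $o(1)$.

In the Euclidean setting, take $u_t=r(t/T)$ and $l_t=-g_t$. For experts, label $2d$ of them $\pm1,\dots,\pm d$, and take
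$$u_{t,\pm i}=\frac{1\pm\kappa W_i(t/T)}{2d},\qquad l_{t,\pm i}=\mp\,\mathrm{sign}(\zeta_{t,i}),$$
with zero weight and loss for the others. Again $-l_t^\top u_t=g_t^\top r(t/T)$. For any $l\in[-1,1]^M$, the function $l^\top u$ is a constant plus $g^\top r$, where $g_i=(l_{+i}-l_{-i})/(2\sqrt d)$ and $|g|\le1$. So the bound on $\E\rho_T$ persists. In both settings, \eqref{e:ratio} gives
$$\Pi(M,T)\ge c\min\{\sqrt M\,n^{1/4},\,n\}.$$

\emph{A route that selects experts.} Let the $l_{t,m}$ be independent signs. For each node of level $n/2\le j\le3n/4$, let $m_J$ minimize $\sum_t\Lambda_J(t/T)l_{t,m}$. Put $u_t=u(t/T)$, where
$$u(x)=e_1+\kappa\sum_J\Lambda_J(x)(e_{m_J}-e_1).$$
This lies in the simplex for large $T$, since $\kappa\sum_J\Lambda_J\le CT^{-1/20}$. Level $j$ contributes at most $C\kappa\min\{2^{j/2}|x-y|,2^{-j/2}\}$ to $\|u(x)-u(y)\|$. Hence $\|u(x)-u(y)\|\le C\kappa|x-y|^{1/2}$, and Lemma \ref{l:known} gives $\rho_T(u)\le C\kappa n^{3/4}\sqrt T$.

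On the middle half of $J$ we have $\Lambda_J\ge2^{-j/2}/4$, and this half has $k=T2^{-j-1}\ge c\log M$ rounds. For such $k$, the expected maximum of $M$ independent sums of $k$ signs is at least $c\sqrt{k\log M}$. By the contraction principle for signs,
$$-\E\sum_t\Lambda_J(t/T)l_{t,m_J}\ge c2^{-j}\sqrt{T\log M}.$$
The terms involving $e_1$ have mean zero. Summing over $J$ gives $-\E\sum_tl_t^\top u_t\ge c\kappa n\sqrt{T\log M}$, so \eqref{e:ratio} yields $\Pi(M,T)\ge cn^{1/4}\sqrt{\log M}$. The larger of the two lower bounds is at least $c\Gamma$. \qed

\section{Proofs of Section \ref{s:universal}}
\subsection{Proof of Theorem \ref{t:main}}
First let $T=2^n$ be known. Exponential weighting with rate $T^{-1/2}$ and prior proportional to $2^{-k}$ loses at most $C(k+1)\sqrt T$ to copy $k$ \cite{cbl}.

For experts, take the least $k\ge0$ with $2^k\sqrt T\ge\sum_mN(u_{\cdot,m})$. If $k\le n$, Theorem \ref{t:playout} and \eqref{e:N} give
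\begin{equation}\label{e:fixed}
R_T(u)\le Cs_T+C\Gamma\cdot\big(\rho_T(u)+\sqrt T\big).
\end{equation}
If $k>n$, the same bound follows from $R_T(u)\le2T$ and \eqref{e:N}.

In the Euclidean setting, let $\mathcal U_k=\{u\in\mathcal K^T:\rho_T(u)\le2^k\sqrt T\}$, so that $\mathcal U_n=\mathcal K^T$. By \eqref{e:haar} and Lemmas \ref{l:noise} and \ref{l:comp},
$$\rho(\mathcal U_k)\le\sqrt T\,\big(1+C2^k\sqrt M\,n^{1/4}\big).$$
Alternatively, apply the Cauchy--Schwarz inequality at each level of \eqref{e:haar}, with Lemma \ref{l:level} and $\E|Z_J|^2\le1$. This gives $\rho(\mathcal U_k)\le\sqrt T(1+2^{k+1}n)$. So some algorithm has regret at most $C\Gamma2^k\sqrt T$ against $\mathcal U_k$. Using it as copy $k$ gives \eqref{e:fixed} again.

For an unknown horizon, restart on epochs of lengths $T_i=2^i$, $i\ge1$. Complete the last epoch with zero losses and a constant competitor. The total length is at most $2T$. If $u^{(i)}$ is the competitor in epoch $i$, then \eqref{e:basic} gives
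$$\sum_i\rho_{T_i}(u^{(i)})\le\rho_{2T}(u)\le2V_T(u).$$
The other terms of \eqref{e:fixed} sum geometrically, and the factor $\Gamma$ of each epoch is at most a constant times that of horizon $T$. This proves the regret bound, and with it $\Pi(M,T)\le C\Gamma$. Theorem \ref{t:price} supplies the lower bound. \qed

\end{document}
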